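\documentclass{amsart}
\usepackage{amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Int}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{R}\mathrm{P}}
\newcommand{\X}{\mathfrak{X}}

\title[Switched Bebutov shifts on closed surfaces]{Closing recurrent trajectories of switched Bebutov shifts on closed surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bochi and Morris proved that every recurrent trajectory of a switched Bebutov shift on the sphere or the projective plane has the same initial point as some preperiodic trajectory. We strengthen their theorem and find its form on every closed surface. A recurrent trajectory either passes only through stationary points, or coincides with preperiodic trajectories on arbitrarily long initial intervals, or is dense in one of finitely many exceptional sets. There are at most $g$ exceptional sets in orientable genus $g$ and at most $\lfloor (q-1)/2\rfloor$ in non-orientable genus $q$, and these bounds are sharp. In particular the Bochi--Morris theorem holds on exactly one further closed surface, the Klein bottle. We also answer their question of whether ``preperiodic'' can be replaced with ``periodic'' in that theorem. In general it cannot, but it can for trajectories which are recurrent in both time directions. We give applications to semiflows on compact subsets of surfaces and to invariant measures.
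\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and background}

Let $\Psi_1,\ldots,\Psi_N$ be continuous vector fields on a compact subset $Z$ of a surface, and consider the $Z$-valued solutions of
\begin{equation}\label{eq:switched}
\dot x(t)=\sum_{i=1}^N u_i(t)\Psi_i(x(t)),
\end{equation}
where the functions $u_i\geq 0$ are measurable and sum to one. These solutions may branch, merge and cross, so they need not be the orbits of a flow. They do form a compact family of curves which is closed under shifting time and under passing from one curve to another when the two meet. Bochi and Morris \cite{BM} call any family with these properties a \emph{switched Bebutov shift}.

The main theorem of that article \cite[Theorem 2.4]{BM} concerns switched Bebutov shifts with values in $S^2$ or $\RP^2$. It states that if $\phi$ is a recurrent trajectory then some preperiodic trajectory $\chi$ satisfies $\chi(0)=\phi(0)$, and that $\chi$ can be taken constant if $\phi$ is injective. Bochi and Morris deduce from this that periodic asymptotic stability implies exponential stability for linear switched systems in dimension three. Their theorem suggests the following problems, the first of which is posed in \cite[\S2.5]{BM}.

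\begin{question}\label{qu:main}
Can $\chi$ be chosen periodic? Can it be made to follow $\phi$ for a long time? What happens on other surfaces?
\end{question}

For continuous flows defined on an entire closed surface $M$ the last of these problems has a classical answer. Throughout the article closed surfaces are connected, and we write
\[
h(M):=\begin{cases} g&\text{if $M$ is orientable of genus $g$,}\\ \lfloor (q-1)/2\rfloor&\text{if $M$ is a connected sum of $q$ projective planes.}\end{cases}
\]
The non-periodic recurrent orbits of a flow on $M$ have at most $h(M)$ different closures. This was proved by Maier \cite{Mai} in the orientable case and by Markley \cite{Mar70} in general. The number $h(M)$ vanishes precisely for the sphere, the projective plane and the Klein bottle, the Poincar\'e--Bendixson theorem for flows on the last of these being due to Markley \cite{Mar69} and Aranson \cite{Ar}. In the plane there are also Poincar\'e--Bendixson theorems for semiflows \cite{Ci} and for axiomatic spaces of solutions \cite{Fi}.

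The classical arguments use local cross-sections together with the fact that distinct orbits are disjoint. Neither is available here. For example, a switched Bebutov shift may have a saddle which is traversed in finite time, and such a point is not stationary but has no transverse arc. Nor does the Maier--Markley bound hold as stated: if all velocities in a small disc about a nonzero vector are permitted on the torus, then the non-periodic recurrent trajectories have infinitely many different closures. We will show that the bound is restored once we discard those trajectories which pass only through stationary points and those which can be closed up. This yields a closing theorem, involving no perturbation of the system, which strengthens \cite[Theorem 2.4]{BM} even on the sphere. Together with a planar counterexample it answers all three parts of Question~\ref{qu:main}.

The results are stated and proved in \S\ref{se:core}. In \S\ref{se:app} we apply them to semiflows and to invariant measures, and \S\ref{se:future} records a problem which remains open.

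\section{A closing theorem for switched Bebutov shifts}\label{se:core}

\subsection{Definitions and main results}\label{ss:results}

Let $M$ be a closed surface. Spaces of curves carry the topology of uniform convergence on compact sets, and $(\sigma^s\phi)(t):=\phi(s+t)$.

\begin{definition}[\cite{BM}]
A \emph{switched Bebutov shift} on $M$ is a compact set $\X\subseteq C([0,\infty),M)$ such that $\sigma^s\X\subseteq\X$ for all $s\geq0$, and such that whenever $\phi_1,\phi_2\in\X$ agree at a time $\tau>0$, the curve equal to $\phi_1$ on $[0,\tau]$ and to $\phi_2$ on $[\tau,\infty)$ belongs to $\X$.
\end{definition}

The elements of $\X$ are called \emph{trajectories}. They need not cover $M$, so shifts with values in a compact subset of $M$ are included. A trajectory $\phi$ is \emph{periodic} with period $p>0$ if $\sigma^p\phi=\phi$, and \emph{preperiodic} if some $\sigma^s\phi$ is periodic. Periods need not be minimal, and constants count as periodic. A point of $M$ is \emph{stationary} if the constant curve at that point is a trajectory. The stationary points form a closed set, which we denote by $S$. We call $\phi$ \emph{recurrent} if $\sigma^{t_n}\phi\to\phi$ for some $t_n\to+\infty$. In this case the set
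\[\omega(\phi):=\bigcap_{T\geq0}\overline{\phi([T,\infty))}\]
is the closure of the image of $\phi$.

\begin{definition}\label{de:bi}
A \emph{complete trajectory} is a curve $\gamma\colon\R\to M$ such that $(\sigma^s\gamma)|_{[0,\infty)}\in\X$ for every $s\in\R$. A trajectory is \emph{birecurrent} if it extends to a complete trajectory $\gamma$ such that $\sigma^t\gamma$ accumulates on $\gamma$ both as $t\to+\infty$ and as $t\to-\infty$.
\end{definition}

Every element of a minimal subset of $\X$ is birecurrent, and so is almost every trajectory with respect to any invariant probability measure: see Remark~\ref{re:bi}. Our main result is the following.

\begin{theorem}\label{th:main}
Let $\X$ be a switched Bebutov shift on a closed surface $M$. There is a family $\mathcal Q$ of at most $h(M)$ compact subsets of $M$ such that every recurrent $\phi\in\X$ has at least one of the following properties.
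\begin{enumerate}[(a)]
\item Every point of $\omega(\phi)$ is stationary.
\item There exist $t_0,L\geq0$, with $t_0=0$ if $\phi$ is birecurrent, such that for arbitrarily large $T$ one can find $\chi\in\X$ which equals $\phi$ on $[0,T]$ and for which $\sigma^{t_0}\chi$ has a period $p$ satisfying $T\leq t_0+p\leq T+L$.
\item The set $\omega(\phi)$ belongs to $\mathcal Q$.
\end{enumerate}
\end{theorem}

For injective trajectories we have a companion statement.

\begin{theorem}\label{th:inj}
Let $\X$ be a switched Bebutov shift on a closed surface $M$, and let $\phi_1,\ldots,\phi_k\in\X$ be recurrent and injective, with pairwise disjoint images. If the sets $\omega(\phi_i)$ are distinct and none of them is contained in $S$, then $k\leq h(M)$.
\end{theorem}

When $h(M)=0$ the family $\mathcal Q$ is empty, and Theorem~\ref{th:inj} excludes even $k=1$. We therefore obtain the following extension of \cite[Theorem 2.4]{BM}.

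\begin{corollary}\label{co:zero}
Let $\X$ be a switched Bebutov shift on the sphere, the projective plane or the Klein bottle, and let $\phi\in\X$ be recurrent. Then some preperiodic $\chi\in\X$ satisfies $\chi(0)=\phi(0)$. We may take $\chi$ periodic if $\phi$ is birecurrent, and constant if $\phi$ is injective. If $\phi$ passes through a non-stationary point then we may in addition require $\chi=\phi$ on any given bounded interval.
\end{corollary}

The next result shows that the number $h(M)$ is optimal in both theorems, that Corollary~\ref{co:zero} fails on every other closed surface, and that recurrence alone does not give periodicity.

\begin{theorem}\label{th:sharp}
\begin{enumerate}[(i)]
\item On every closed surface $M$ there is a switched Bebutov shift which has no periodic trajectory, and which has $h(M)$ injective birecurrent trajectories with pairwise disjoint $\omega$-limit sets.
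\item There is a switched Bebutov shift on $S^2$ with a recurrent trajectory $\phi$ such that no periodic trajectory passes through $\phi(0)$. It consists of the solutions of a single continuous vector field on a compact planar set.
\end{enumerate}
\end{theorem}

\begin{remark}
Alternative (a) cannot be deleted from Theorem~\ref{th:main}. Let $\Lambda\subset S^2$ be the Plykin attractor, as in \cite[Remark 2.7]{BM}, and let $\X$ consist of all $1$-Lipschitz curves in $\Lambda$. A unit-speed parametrisation $\phi$ of a half-leaf is recurrent. Every path in $\Lambda$ from $\phi(T)$ to $\phi(t_0)$ has length at least $T-t_0$, so (b) fails.
\end{remark}

The proofs go as follows. If (b) fails for $\phi$, then two generic elements of the orbit closure of $\phi$ have disjoint images. Near a non-stationary point these two curves make infinitely many interleaved crossings of a small disc, all in the same direction. A homological argument shows that the second curve prevents the first from forming loops through certain of these crossings. The intersection numbers of the first-return loops can then be read off from the order of the crossings, and a combinatorial lemma finds a handle of $M$ among them. Finally, different limit sets give disjoint handles, and $M$ has room for only $h(M)$ of these.

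Counting handles is the strategy of the classical theory of flows. The observation that nearby arcs running in opposite directions create stationary points, which underlies Lemma~\ref{le:box}, is taken from \cite{BM}. We fix $M$ and $\X$ until the end of \S\ref{ss:main-proof}.

\subsection{Segments and hulls}

By compactness and shift-invariance, $\X$ is uniformly equicontinuous. The complete trajectories therefore form a compact metrisable space $\hat\X$, on which $(\sigma^t)_{t\in\R}$ is a flow. A \emph{segment} is the restriction of a complete trajectory to a compact interval, and its \emph{duration} is the length of that interval.

If two complete trajectories agree at some time, then by the switching property the curve which follows the first until that time and the second afterwards is a complete trajectory. Since $\hat\X$ is invariant under all translations of time, a concatenation of segments is a segment. Since $\hat\X$ is closed, it follows that a closed segment of positive duration extends to a periodic complete trajectory.

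Let $\phi$ be recurrent, with $\sigma^{t_n}\phi\to\phi$ and $t_n\to+\infty$. Along a subsequence the curves $t\mapsto\phi(t_n+t)$ converge locally uniformly on $\R$ to a complete trajectory $\hat\phi$. This curve extends $\phi$, and hence $\sigma^{t_n}\hat\phi\to\hat\phi$ along the subsequence. If $\phi$ is birecurrent we instead let $\hat\phi$ be an extension as in Definition~\ref{de:bi}. The closure $H$ of the orbit of $\hat\phi$ in $\hat\X$ will be called the \emph{hull} of $\phi$, and by \emph{a hull} we mean the hull of some recurrent trajectory. The orbit of $\hat\phi$ visits every nonempty open subset of $H$ at arbitrarily large positive times, and in the birecurrent case also at arbitrarily large negative times. In particular
\[Q(H):=\{\eta(0)\colon\eta\in H\}=\omega(\phi).\]

Call $\gamma\in H$ \emph{transitive} if its orbit visits every nonempty open subset of $H$ at arbitrarily large positive and negative times. For every nonempty open $U\subseteq H$ and every $n$, the sets $\bigcup_{t>n}\sigma^tU$ and $\bigcup_{t>n}\sigma^{-t}U$ are open and dense. Thus a generic element of $H$ is transitive, where \emph{generic} is always meant in the sense of Baire category.

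\begin{remark}\label{re:bi}
If $\phi$ lies in a minimal set $Y\subseteq\X$, then every element of its hull $H$ restricts to an element of $Y$. The forward orbit of any $\eta\in H$ then approximates each $\sigma^{-n}\hat\phi$ on $[0,2n]$, and so accumulates on $\hat\phi$. Hence $H$ is minimal and $\phi$ is birecurrent. Also, $\hat\X$ is the natural extension of $\X$, so every invariant probability measure on $\X$ lifts to $\hat\X$. By Poincar\'e recurrence almost every trajectory is birecurrent.
\end{remark}

\begin{definition}
Two hulls $H,H'$, possibly equal, are \emph{apart} if for every $R>0$ the closed set
\[C_R(H,H'):=\{(\eta,\xi)\in H\times H'\colon \eta([-R,R])\cap\xi([-R,R])\neq\emptyset\}\]
has empty interior in $H\times H'$.
\end{definition}

In that case a generic pair in $H\times H'$ consists of two curves with disjoint images. Both Theorem~\ref{th:main} and Theorem~\ref{th:inj} will be derived from the following statement.

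\begin{theorem}\label{th:core}
Let $H_1,\ldots,H_k$ be hulls such that $H_i$ and $H_j$ are apart for all $i$ and $j$, including $i=j$. If the sets $Q(H_i)$ are distinct and none of them is contained in $S$, then $k\leq h(M)$.
\end{theorem}

\subsection{Some surface topology}

\subsubsection{Intersection numbers}

We use the following standard facts. If $\alpha$ and $\beta$ are continuous paths in $M$, neither of which contains an endpoint of the other, then they have an intersection number $\alpha\cdot\beta\in\Z/2$, obtained by counting the crossings of transverse smooth approximations. It vanishes for disjoint paths and is additive when one path is subdivided at points off the other. For loops it agrees with the symmetric intersection form on the finite vector space $V:=H_1(M;\Z/2)$. On an oriented surface there are integer intersection numbers with the corresponding properties.

A \emph{disc} $D$ will always be a closed round disc in a smooth chart. Two paths in $D$ with endpoints on $\partial D$ are \emph{linked} if their four endpoints are distinct and alternate around $\partial D$. Linked paths intersect. A \emph{chord} is a path $c\colon[a,b]\to D$, with $a<b$, which meets $\partial D$ exactly at the times $a$ and $b$. The chords of a curve are those of its restrictions which are chords. Two chords with four distinct endpoints have intersection number $1$ if they are linked and $0$ otherwise. In the oriented setting the sign is determined by the cyclic order of the endpoints.

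Two vectors $u,v$ form a \emph{hyperbolic pair} if $u\cdot u=v\cdot v=0$ and $u\cdot v=1$. A set $A\subseteq M$ \emph{carries a handle} if the subspace of $V$ spanned by the classes of loops in $A$ contains a hyperbolic pair.

\begin{lemma}\label{le:count}
If $k$ pairwise disjoint subsets of $M$ each carry a handle, then $k\leq h(M)$.
\end{lemma}

\begin{proof}
The map $v\mapsto v\cdot v$ is linear on $V$. Its kernel has dimension $2g$ in the orientable case and $q-1$ in the non-orientable case. The $k$ hyperbolic pairs lie in this kernel and are mutually orthogonal, so their $2k$ members are linearly independent.
\end{proof}

\subsubsection{Boxes}

Call a disc \emph{transient} if the durations of the segments which it contains are bounded. A transient disc contains no closed segment of positive duration. By compactness of $\hat\X$, all sufficiently small discs about a non-stationary point are transient.

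A disc centred at the origin of a chart is \emph{regular} for $\gamma\in\hat\X$ if its radius is not a local maximum value of the function $t\mapsto|\gamma(t)|$, defined when $\gamma(t)$ lies in the chart. Every local maximum value is the maximum over some interval with rational endpoints, so only countably many radii are excluded.

\begin{lemma}\label{le:stable}
Let $D$ be regular for $\gamma$, let $\gamma|_{[a,b]}$ be a chord, and let $\eta_n\to\gamma$ in $\hat\X$. Then for large $n$ there are chords $\eta_n|_{[a_n,b_n]}$ with $a_n\to a$ and $b_n\to b$.
\end{lemma}

\begin{proof}
For small $\varepsilon>0$ we have $\gamma([a+\varepsilon,b-\varepsilon])\subset\Int D$, while by regularity $\gamma$ lies outside $D$ at some time in each of $(a-\varepsilon,a)$ and $(b,b+\varepsilon)$. The same is true of $\eta_n$ for large $n$.
\end{proof}

A \emph{box} consists of a transient disc $D$, disjoint compact sets $N^-,N^+\subset D$ and open arcs $J^\pm\subseteq N^\pm\cap\partial D$ such that, among the chords which are segments,
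\begin{enumerate}[(B1)]
\item none runs from $J^+$ to $J^-$;
\item those with both ends in $J^-$ lie in $N^-$, and those with both ends in $J^+$ lie in $N^+$.
\end{enumerate}
A \emph{pass} is a chord which is a segment and runs from $J^-$ to $J^+$. Its initial point is its \emph{entry}. The points of the open set $\Int D\setminus(N^-\cup N^+)$ are called \emph{middle points}. By connectedness every pass contains one. We picture $J^-$ at the bottom of $D$ and $J^+$ at the top, and order both arcs from left to right.

\begin{lemma}\label{le:box}
If $\gamma\in\hat\X$ meets the interior of a transient disc $D$, then $D$ can be made into a box in which $\gamma$ has a pass.
\end{lemma}

\begin{proof}
By transience $\gamma$ has a chord, and its initial and final points $z^-$ and $z^+$ are distinct. Let $N^\pm$ be disjoint compact neighbourhoods of $z^\pm$ in $D$. Suppose that (B1) or (B2) fails for arbitrarily short arcs $J^\pm$ about $z^\pm$. The offending chords have bounded durations, so a subsequence converges to a segment in $D$. This segment either runs from $z^+$ to $z^-$ or is closed and non-constant. In the first case we append the chord of $\gamma$. In both cases $D$ contains a closed segment of positive duration, which is impossible.
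\end{proof}

\subsubsection{An obstruction to loops}

Fix a box. A loop in $M$ is \emph{admissible} if it is based at a point outside $D$ and all of its chords are segments. By uniform continuity an admissible loop has only finitely many passes.

\begin{lemma}\label{le:gap}
Let $B\subseteq M$ be path-connected and contain passes $P_1,P_2,\ldots$ whose entries $x_1,x_2,\ldots$ form a strictly monotone sequence. Let $I_j\subset J^-$ be the open arc between $x_j$ and $x_{j+1}$, and let $G_j$ be the open set of middle points which can be joined to $I_j$ by a path in $D\setminus(P_j\cup P_{j+1})$. Then for all sufficiently large $j$, no admissible loop disjoint from $B$ meets $G_j$.
\end{lemma}

\begin{proof}
Since linked paths intersect, any point of $\partial D$ which is joined to $I_j$ by a path in $D\setminus(P_j\cup P_{j+1})$ lies in $I_j\cup J^+$. Let $\lambda$ be an admissible loop disjoint from $B$. A chord of $\lambda$ which meets $G_j$ has both ends in $I_j\cup J^+$, so by (B1) and (B2) it is a pass with entry in $I_j$. Let $n_j(\lambda)$ be the number of passes of $\lambda$ with entry in $I_j$. It suffices to show that for large $j$ we have $n_j(\lambda)=0$ for every such $\lambda$. In proving this we may replace $(P_j)$ with a subsequence, since this only merges the arcs $I_j$ and discards finitely many of them.

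Let $\tilde M$ be $M$ if $M$ is orientable, and its orientation double cover otherwise. Join a fixed point of $B$ to each $x_j$ by a path in $B$, and lift these paths to $\tilde M$ from a common initial point. After passing to a subsequence they all end in the same lift $\tilde D$ of $D$. Let $\beta_j$ be the loop in $\tilde M$ formed by the $j$th and $(j+1)$th lifted paths and the straight chord of $\tilde D$ between their ends.

The full preimage of $\lambda$ is an oriented $1$-cycle $\tilde\lambda$. It contains exactly one lift in $\tilde D$ of each chord of $\lambda$, and it can meet $\beta_j$ only along the straight chord. By the first sentence of the proof and (B1), the chords of $\lambda$ which are linked with the straight chord from $x_j$ to $x_{j+1}$ are exactly its passes with entry in $I_j$. These all contribute with the same sign, so
\[\tilde\lambda\cdot\beta_j=\pm n_j(\lambda).\]
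Since $H_1(\tilde M;\mathbb Q)$ is finite-dimensional, there are finitely many admissible loops $\lambda_1,\ldots,\lambda_m$ disjoint from $B$ such that every class $[\tilde\lambda]$ lies in the span of the classes $[\tilde\lambda_i]$. For large $j$ all of the numbers $n_j(\lambda_i)$ vanish, and then $n_j(\lambda)=0$ for every $\lambda$ by linearity.
\end{proof}

\subsubsection{A combinatorial lemma}

The following lemma will produce handles without any assumption of orientability. We write $[x<y]\in\Z/2$ for $1$ if $x<y$ and $0$ otherwise.

\begin{lemma}\label{le:comb}
Let $x_0,x_1,\ldots$ be distinct real numbers forming a set with no isolated point. Suppose that $e_0,e_1,\ldots\in V$ satisfy
\begin{equation}\label{eq:cross}
e_m\cdot e_n=[x_m<x_n]+[x_{m+1}<x_{n+1}]\qquad\text{for all }m\neq n.
\end{equation}
Then the span of the vectors $e_n$ contains a hyperbolic pair.
\end{lemma}

\begin{proof}
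For $i<j$ put $e(i,j):=e_i+\cdots+e_{j-1}$.

\emph{Step 1: passing to an interval.} Let $K$ be an interval and let $i<i'\leq j<j'$. Suppose that $x_i,x_{i'},x_j,x_{j'}\in K$, and that $x_a\notin K$ whenever $i<a<i'$ or $j<a<j'$. By \eqref{eq:cross},
\[e(i,i')\cdot e(j,j')=\sum_{\substack{i\leq a<i'\\ j\leq b<j'}}[x_a<x_b]+\sum_{\substack{i<a\leq i'\\ j<b\leq j'}}[x_a<x_b].\]
The terms with $i<a<i'$ and $j<b<j'$ occur twice. For $j<b<j'$ we have $[x_i<x_b]=[x_{i'}<x_b]$ because $x_b\notin K$, and similarly $[x_a<x_j]=[x_a<x_{j'}]$ for $i<a<i'$. Therefore
\begin{equation}\label{eq:induced}
e(i,i')\cdot e(j,j')=[x_i<x_j]+[x_{i'}<x_{j'}].
\end{equation}

\emph{Step 2: choosing the interval.} A \emph{gap} is a bounded component of $\R\setminus\{x_0,\ldots,x_n\}$ for some $n$. A gap is \emph{live} if it contains a term of the sequence. It then contains infinitely many terms, each of which is an accumulation point of the others. One of the two gaps determined by $x_0,x_1,x_2$ is live.

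The first term to fall in a live gap divides it into two gaps. We claim that for some live gap both of these are live. Otherwise, starting from any live gap and repeatedly passing to the live part, we would obtain a nested sequence of intervals whose endpoints include all the terms in the initial gap. Those terms would then have at most two accumulation points, a contradiction.

Thus there are $i<j<m$ such that any two of $x_i,x_j,x_m$ bound a live gap. Since $e(i,j)+e(j,m)=e(i,m)$ and $v\mapsto v\cdot v$ is linear, one of these three vectors has zero self-intersection. Call it $e(n_0,n_1)$, and let $n_2<n_3<\cdots$ be the indices of the terms strictly between $x_{n_0}$ and $x_{n_1}$, all of which exceed $n_1$. Put $y_a:=x_{n_a}$ and $f_a:=e(n_a,n_{a+1})$. By \eqref{eq:induced} these sequences again satisfy \eqref{eq:cross}. In particular
\[f_0\cdot f_0=0,\qquad f_0\cdot f_a=[y_0<y_1]+[y_1<y_0]=1\quad\text{for all }a\geq1.\]

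\emph{Step 3: conclusion.} Suppose that the span contains no hyperbolic pair. Then $f_a\cdot f_a=1$ for all $a\geq1$. For $a,b,c\geq1$ the vectors $f_a+f_b$ and $f_a+f_c$ have zero self-intersection, so they must be orthogonal. This says that
\[f_a\cdot f_b+f_b\cdot f_c+f_a\cdot f_c=1.\]
Hence the condition $f_a\cdot f_b=1$ defines an equivalence relation on the positive integers with at most two classes. By \eqref{eq:cross}, distinct $a$ and $b$ are equivalent exactly when $y_a-y_b$ and $y_{a+1}-y_{b+1}$ have opposite signs.

Suppose that there are two classes. If $y_a<y_b<y_c$ and $b$ is equivalent to neither $a$ nor $c$, then $y_{a+1}<y_{b+1}<y_{c+1}$, so that $a,b,c$ are pairwise inequivalent. As this is impossible, the classes can be named $A$ and $A'$ in such a way that $y_a<y_b$ for all $a\in A$ and $b\in A'$. For such $a$ and $b$ we also have $y_{a+1}<y_{b+1}$, so we cannot have both $a+1\in A'$ and $b+1\in A$. The class of $a$ therefore changes at most once as $a$ increases.

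In any case, then, all large integers are equivalent. It follows that $y_{a+2}-y_a$ and $y_{a+4}-y_{a+2}$ have the same sign for large $a$. Thus $(y_{2a})$ and $(y_{2a+1})$ are eventually monotone and $(y_a)$ has at most two accumulation points. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:core}}

Call $c\in\R$ a \emph{cut time} of $\gamma\in\hat\X$ if $\gamma(s)\neq\gamma(t)$ whenever $s\leq c\leq t$ and $s<t$. We begin by studying a single hull.

\begin{proposition}\label{pr:one}
Let $\gamma$ and $\gamma'$ be transitive elements of a hull $H$ with disjoint images. Let $z$ be a non-stationary point on $\gamma$ and let $W$ be a neighbourhood of $z$. Then:
\begin{enumerate}[(i)]
\item the set of cut times of $\gamma$ is unbounded above and below;
\item if $H'$ is a hull with $Q(H)\subseteq Q(H')$, then every transitive element of $H'$ meets $Q(H)$;
\item the set $\gamma(\R)\cup W$ carries a handle.
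\end{enumerate}
\end{proposition}

\begin{proof}
Choose a transient disc $D\subseteq W$ centred at $z$ which is regular for both $\gamma$ and $\gamma'$. Using Lemma~\ref{le:box}, make it into a box in which $\gamma$ has a pass. By transitivity and Lemma~\ref{le:stable}, the pair of endpoints of any chord of either curve is approximated by the endpoints of chords of each of the two curves, occurring at arbitrarily late times. In particular no two chords of $\gamma$ are linked, since otherwise one of them would be linked with a chord of $\gamma'$.

Let $E$ and $E'$ be the sets of entries of the passes of $\gamma$ and $\gamma'$. They are nonempty and disjoint, and each lies in the closure of the other. Hence $E'$ is infinite. Take a strictly monotone sequence in $E'$ and discard every second term. The open arc between two consecutive remaining terms meets $E'$, and therefore meets $E$. Lemma~\ref{le:gap} with $B=\gamma'(\R)$ now provides an open arc $I\subset J^-$ meeting $E$ and an open set $G$ such that
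\begin{equation}\label{eq:noloop}
\text{no admissible loop disjoint from $\gamma'(\R)$ meets $G$.}
\end{equation}
Every pass of $\gamma$ with entry in $I$ avoids $\gamma'(\R)$ and contains a middle point, so it meets $G$.

(i) Suppose that $\gamma(c)\in G$. If $c$ were not a cut time, then a closed segment of $\gamma$ of positive duration would meet $G$. That segment leaves $D$, so after a change of base point it is an admissible loop, contrary to \eqref{eq:noloop}. Thus every time at which $\gamma$ is in $G$ is a cut time, and (i) follows by transitivity.

(ii) Suppose that $\xi\in H'$ is transitive and misses $Q(H)$. The open set $G$ meets $Q(H)\subseteq Q(H')$, so $\xi(t)\in G$ for some $t$. By transience $\xi(s)\notin D$ for some $s<t$. Take a small open ball about $\xi(s)$ which is disjoint from $D\cup Q(H)$. The curve $\xi$ returns to this ball at some time $s'>t$. Closing up $\xi|_{[s,s']}$ inside the ball gives a loop which contradicts \eqref{eq:noloop}.

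(iii) List in order of occurrence the passes $P_n=\gamma|_{[a_n,b_n]}$, $n\geq0$, which have $a_n\geq0$ and entry in $I$. There are infinitely many of them, and finitely many in each bounded time interval. Put
\[x_n:=\gamma(a_n),\qquad y_n:=\gamma(b_n),\qquad \ell_n:=\gamma|_{[b_n,a_{n+1}]}.\]
Every interval $[a_n,b_n]$ contains a cut time. Hence the points $x_n$ are distinct, the points $y_n$ are distinct, and the paths $\ell_n$ are pairwise disjoint. By the first paragraph of the proof, $\{x_n\}$ has no isolated point and no two of the passes are linked, so that $[x_m<x_n]=[y_m<y_n]$.

Let $\kappa_n$ be the straight chord from $x_{n+1}$ to $y_n$, and let $e_n\in V$ be the class of the loop formed by $\ell_n$ and $\kappa_n$. By Lemma~\ref{le:comb} it is enough to verify \eqref{eq:cross}. Let $m\neq n$. The endpoints of $\ell_m$ lie on neither $\ell_n$ nor $\kappa_n$, and vice versa, so
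\[e_m\cdot e_n=\ell_m\cdot\ell_n+\ell_m\cdot\kappa_n+\kappa_m\cdot\ell_n+\kappa_m\cdot\kappa_n.\]
The first term vanishes. The last is $[y_m<y_n]+[x_{m+1}<x_{n+1}]$, which is the right-hand side of \eqref{eq:cross}. By symmetry it remains to show that $\kappa_m\cdot\ell_n=0$.

The path $\ell_n$ meets $\kappa_m$ only in $\Int D$, so by compactness only finitely many of its chords meet $\kappa_m$. It therefore suffices to show that no chord $c$ of $\ell_n$ is linked with $\kappa_m$. Suppose otherwise, and assume that $x_m<x_{m+1}$, the other case being the mirror image. The points $x_m,x_{m+1},y_{m+1},y_m$ divide $\partial D$ into bottom, right, top and left arcs. One end of $c$ lies in the open right arc or in $(y_m,y_{m+1}]$, and the other lies in the open left arc or in $[x_m,x_{m+1})$. An end in the open right arc would make $c$ linked with $P_{m+1}$, and an end in the open left arc would make it linked with $P_m$. Thus $c$ has one end in $J^+$ and one in $I$, and by (B1) it is a pass with entry in $I$. But $\ell_n$ contains no such pass.
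\end{proof}

Next we separate different hulls from one another. The argument is a version of the proof that the complete bipartite graphs $K_{3,n}$ do not all embed in one closed surface.

\begin{proposition}\label{pr:two}
Let $H$ and $H'$ be hulls such that $H$ is apart both from itself and from $H'$. If $Q(H)$ is contained in neither $S$ nor $Q(H')$, then a generic element of $H$ misses $Q(H')$.
\end{proposition}

\begin{proof}
Write $Q':=Q(H')$. If the conclusion fails, then for some $R>0$ the closed set of all $\eta\in H$ such that $\eta([-R,R])$ meets $Q'$ contains a nonempty open set $U$.

A generic pair in $H\times H$ consists of disjoint transitive curves, and a transitive curve passes through a non-stationary point because $S$ is closed and $Q(H)\not\subseteq S$. Proposition~\ref{pr:one}(i) therefore gives a transitive $\gamma\in H$ whose cut times are unbounded in both directions. After a translation of time we have $\gamma\in U$. Choose cut times $c_-<-R$ and $c_+>R$, and then times $t_-<c_-$ and $t_+>c_+$ such that $\gamma(t_\pm)\notin Q'$. We have $\gamma(t_-)\notin\gamma([-R,t_+])$ and $\gamma(t_+)\notin\gamma([t_-,R])$. Hence there are disjoint discs $D_-$ and $D_+$ missing $Q'$, and an open neighbourhood $U_0\subseteq U$ of $\gamma$, such that every $\eta\in U_0$ satisfies
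\[\eta(t_\pm)\in\Int D_\pm,\qquad\eta([-R,t_+])\cap D_-=\emptyset,\qquad\eta([t_-,R])\cap D_+=\emptyset.\]

Let $n:=3|V|+1$. By Baire's theorem in $H^n\times H'$ there are $\eta_1,\ldots,\eta_n\in U_0$ and a transitive $\xi\in H'$ whose images are pairwise disjoint. Let $\ell_i$ be the part of $\eta_i$ from its last visit to $D_-$ before time $-R$ to its first visit to $D_+$ after time $R$. This path meets $D_-\cup D_+$ only at its ends, and it contains a point $z_i\in Q'$.

Let $\lambda_{ij}$ be the loop formed by $\ell_i$, $\ell_j$ and a straight chord in each of $D_\pm$. In $V$ we have $[\lambda_{ij}]=[\lambda_{1i}]+[\lambda_{1j}]$, where $[\lambda_{11}]=0$. By the pigeonhole principle there are four indices among which every $[\lambda_{ij}]$ is zero. Rename them $1,2,3,4$ according to the cyclic order of the initial points of the paths on $\partial D_-$.

The points $z_2$ and $z_4$ lie off $\lambda_{13}$. The curve $\xi$ also avoids $\lambda_{13}$, and it comes arbitrarily close to both points. Consequently $z_2$ and $z_4$ are joined by a path avoiding $\lambda_{13}$. Complete this path to a loop using the initial parts of $\ell_2$ and $\ell_4$ and a straight chord of $D_-$. The resulting loop meets $\lambda_{13}$ only at the transverse crossing of the two straight chords in $D_-$. This contradicts $[\lambda_{13}]=0$.
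\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:core}]
Write $Q_i:=Q(H_i)$. As in the preceding proof, Proposition~\ref{pr:one} applies to a generic pair in $H_i\times H_i$. Suppose that $Q_i\subseteq Q_j$ for some $i\neq j$. Then $Q_j\not\subseteq Q_i$, so by Proposition~\ref{pr:two} some transitive element of $H_j$ misses $Q_i$. This contradicts Proposition~\ref{pr:one}(ii), so no such inclusion holds.

By Proposition~\ref{pr:two} we can now choose, for each $i$, disjoint transitive curves $\gamma_i,\gamma_i'\in H_i$ such that $\gamma_i$ misses $Q_j$ for every $j\neq i$. Choose a non-stationary point on each $\gamma_i$, and pairwise disjoint neighbourhoods $W_i$ of these points such that $W_i\cap Q_j=\emptyset$ for $j\neq i$. The sets $\gamma_i(\R)\cup W_i$ are pairwise disjoint, and each carries a handle by Proposition~\ref{pr:one}(iii). Lemma~\ref{le:count} gives $k\leq h(M)$.
\end{proof}

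\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:inj}}\label{ss:main-proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\mathcal Q$ consist of the sets $Q(H)$, where $H$ is a hull which is apart from every hull and satisfies $Q(H)\not\subseteq S$. By Theorem~\ref{th:core} this family has at most $h(M)$ members. Let $\phi$ be recurrent with hull $H$, and suppose that neither (a) nor (c) holds. Then there are a hull $H'$, a number $R>0$ and nonempty open sets $U\subseteq H$ and $U'\subseteq H'$ such that $U\times U'\subseteq C_R(H,H')$.

Choose $\xi\in U'$ and $\tau>2R$ such that $\sigma^\tau\xi\in U'$. For any $\eta,\eta'\in U$, the set $\eta([-R,R])$ meets $\xi([-R,R])$ and the set $\eta'([-R,R])$ meets $\xi([\tau-R,\tau+R])$. Following $\eta$, then $\xi$, then $\eta'$, we obtain a segment from $\eta(-R)$ to $\eta'(R)$ of duration at most $L_0:=\tau+6R$.

Fix $s$ such that $\eta':=\sigma^{s-R}\hat\phi\in U$, taking $s\leq0$ if $\phi$ is birecurrent. There are arbitrarily large $T>|s|$ such that $\eta:=\sigma^{T+R}\hat\phi\in U$. For each of these there is a segment from $\hat\phi(T)$ to $\hat\phi(s)$ of duration at most $L_0$. Appending it to $\hat\phi|_{[s,T]}$ gives a closed segment whose duration $p$ satisfies $T\leq s+p\leq T+L_0$. Consider the complete trajectory which follows $\hat\phi$ until time $s$ and then repeats this closed segment for ever, and let $\chi$ be its restriction to $[0,\infty)$. Then (b) holds with $t_0:=\max\{s,0\}$ and $L:=L_0+|s|$.
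\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:inj}]
Let $H_i$ be the hull of $\phi_i$. By Theorem~\ref{th:core} it suffices to show that $H_i$ and $H_j$ are always apart. Suppose that $C_R(H_i,H_j)$ contains a product $U\times U'$ of nonempty open sets. Choose $s>R$ with $\sigma^s\hat\phi_i\in U$, and $t>s+2R$ with $\sigma^t\hat\phi_j\in U'$. Then $\phi_i([s-R,s+R])$ meets $\phi_j([t-R,t+R])$. This contradicts injectivity if $i=j$ and disjointness if $i\neq j$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}

Part (i) is the usual example from the theory of flows. The minimal set of a Denjoy flow \cite{De} contains no periodic orbit and lies in a torus with a disc removed. By the classification of surfaces, $M$ contains $h(M)$ disjoint copies of a torus with a disc removed. Place a Denjoy minimal set in each, and let $\X$ consist of the forward orbits in their union.

For part (ii) we work in $\mathbb C\subset S^2$. For $\varepsilon\in\{0,1,\frac12,\frac13,\ldots\}$ and $\theta\in[0,2\pi]$ put
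\[c_\varepsilon(\theta):=(1+\varepsilon)(1-e^{i\theta}),\qquad v_\varepsilon(\theta):=\big(\theta+\varepsilon\sqrt\theta\big)\sqrt{2\pi-\theta}.\]
The circles $c_\varepsilon$ meet one another only at the origin, and their union $Z$ is compact. Since $v_\varepsilon(0)=v_\varepsilon(2\pi)=0$, the formula $\Psi(c_\varepsilon(\theta)):=v_\varepsilon(\theta)c_\varepsilon'(\theta)$ defines a continuous vector field on $Z$. By \cite[Proposition 3.5]{BM}, the solutions $[0,\infty)\to Z$ of \eqref{eq:switched} form a switched Bebutov shift whenever $Z\subset\R^d$ is compact and the fields are continuous. Let $\X$ be the shift obtained from the single field $\Psi$.

While a trajectory is away from the origin it stays on one circle and satisfies $\dot\theta=v_\varepsilon(\theta)>0$. For $\varepsilon>0$ the function $1/v_\varepsilon$ is integrable on $[0,2\pi]$, so a full circuit of $c_\varepsilon$ takes finite time. These times are bounded away from zero. The function $1/v_0$ is integrable on $[\pi,2\pi]$ but not on $[0,\pi]$.

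For $m\geq1$ let $2^{\nu(m)-1}$ be the largest power of two dividing $m$. Let $\phi$ start at $c_0(\pi)=2$, travel to the origin, and then make successive circuits without pausing, the $m$th of which is around $c_{1/\nu(m)}$. Let $t_k$ be the time at which $\theta=\pi$ during circuit number $2^k$, for which $\varepsilon=1/(k+1)$. By dominated convergence $1/v_\varepsilon\to1/v_0$ in $L^1([\pi,2\pi])$ as $\varepsilon\to0$. The remainder of this circuit therefore converges as $k\to\infty$, uniformly and in duration, to the initial half-circuit of $\phi$. Moreover $\nu(2^k+m)=\nu(m)$ for $1\leq m<2^k$, so the next $2^k-1$ circuits repeat the first $2^k-1$ exactly. Since $\phi$ is Lipschitz it follows that $\sigma^{t_k}\phi\to\phi$, and $\phi$ is recurrent.

Suppose that $\chi\in\X$ satisfies $\chi(0)=\chi(p)=2$ for some $p>0$. As $\theta$ is strictly increasing away from the origin, $\chi$ must visit the origin during $(0,p)$. After the last such visit it travels along $c_0$ from $\theta=0$ to $\theta=\pi$ in finite time. This is impossible, so no periodic trajectory passes through $\phi(0)$. \qed

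\section{Applications}\label{se:app}

\subsection{The Maier--Markley bound for semiflows}

The case $M\in\{S^2,\RP^2\}$ of the next result is \cite[Theorem 3.1]{BM}, and the case of a flow with $Z=M$ is the theorem of Maier and Markley. We assume neither that the dynamics is invertible nor that it extends to a neighbourhood of $Z$.

\begin{theorem}
Let $(\Phi^t)_{t\geq0}$ be a continuous semiflow on a compact subset $Z$ of a closed surface $M$. Then the recurrent orbits which are neither fixed nor periodic have at most $h(M)$ different closures. In particular, if $M$ is the Klein bottle then every recurrent point is fixed or periodic.
\end{theorem}

\begin{proof}
As observed in \cite{BM}, the curves $\phi_z(t):=\Phi^tz$ form a switched Bebutov shift: the map $z\mapsto\phi_z$ is continuous and intertwines $\Phi^t$ with $\sigma^t$, and two such curves which agree at some time agree from then on. If $z$ is recurrent then so is $\phi_z$, and $\phi_z$ is the only trajectory starting at $z$. Hence alternative (a) of Theorem~\ref{th:main} makes $z$ fixed. Alternative (b) makes $z$ preperiodic, and therefore periodic by recurrence. In the remaining case the orbit closure of $z$ belongs to $\mathcal Q$.
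\end{proof}

\subsection{Invariant measures and periodic optimisation}

The bound on the period in Theorem~\ref{th:main}(b) allows invariant measures to be approximated. A \emph{periodic measure} is the invariant probability measure carried by a periodic orbit of the shift.

\begin{theorem}\label{th:measures}
Let $\X$ be a nonempty switched Bebutov shift on the sphere, the projective plane or the Klein bottle.
\begin{enumerate}[(i)]
\item Every ergodic invariant probability measure on $\X$ is either supported on trajectories with values in $S$, or is a weak-$*$ limit of periodic measures.
\item For every continuous $f\colon M\to\R$, the maximum of $\int f(\phi(0))\,d\mu(\phi)$ over invariant probability measures $\mu$ on $\X$ is attained by a periodic measure.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) is an analogue of a theorem of Artstein and Bright \cite{AB} on planar control systems, which Bright \cite{Br} extended to a class of compact surfaces. Their costs may also depend on the control, whereas our trajectories need not solve any differential equation. On $S^2$ and $\RP^2$ the proof of (ii) below requires only \cite[Theorem 2.4]{BM}.
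\end{remark}

\begin{proof}
(i) Given an ergodic measure $\mu$, choose a birecurrent $\phi$ whose orbit equidistributes with respect to $\mu$. If alternative (a) holds for $\phi$, then $\mu$ is supported on trajectories with values in $S$. Otherwise, for arbitrarily large $T$ there is $\chi\in\X$ with a period $p\in[T,T+L]$ which equals $\phi$ on $[0,T]$. If $F\in C(\X)$ depends only on the restriction of its argument to $[0,r]$, then
\[\left|\int_0^pF(\sigma^t\chi)\,dt-\int_0^TF(\sigma^t\phi)\,dt\right|\leq(2r+L)\|F\|_\infty.\]
Such functions are dense in $C(\X)$, so the corresponding periodic measures converge to $\mu$.

(ii) Subtracting a constant from $f$, assume that the maximum is zero. It is attained by an ergodic measure, which we lift to an ergodic measure $\mu$ on $\hat\X$. Suppose that no periodic measure attains it. Then $f$ has negative time integral along every closed segment of positive duration, and in particular $f<0$ on $S$.

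Let $A_n$ be the closed set of all $\gamma\in\hat\X$ for which there exist $0\leq s\leq t\leq n$ with $\gamma(s)=\gamma(t)$ and $\int_s^tf\circ\gamma\leq-1/n$. Suppose that $\mu(A_n)>0$. By the ergodic theorem there is $\gamma$ such that $\int_0^Tf\circ\gamma=o(T)$ and such that $\sigma^{jn}\gamma\in A_n$ for a set of integers $j\geq0$ of positive density. Delete from $\gamma|_{[0,T]}$ one closed segment of the above kind in each of the corresponding intervals $[jn,(j+1)n]\subseteq[0,T]$. For some $c>0$ and all large $T$, the result is a segment of duration at most $T$ along which the integral of $f$ is at least $cT$. These durations tend to infinity because $f$ is bounded. A limit of the associated empirical measures is therefore invariant and gives $f$ a mean of at least $c$, which is impossible.

Hence every $A_n$ is null, so for almost every $\gamma$ the trajectory $\gamma|_{[0,\infty)}$ is injective as well as recurrent. By Corollary~\ref{co:zero} we have $\gamma(0)\in S$ almost surely. Thus $\int f(\gamma(0))\,d\mu(\gamma)<0$, a contradiction.
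\end{proof}

\section{Directions for further work}\label{se:future}

Theorem~\ref{th:main} counts the exceptional sets but does not describe the dynamics on them. In the proof of Proposition~\ref{pr:one}(iii) the return loops fall into finitely many homology classes, and by \eqref{eq:cross} the return map $x_n\mapsto x_{n+1}$ is monotone on the entries belonging to each class. This suggests the following question.

\begin{question}
Let $H$ be a hull which is apart from every hull and satisfies $Q(H)\not\subseteq S$. Can the arc $I$ in the proof of Proposition~\ref{pr:one} be chosen so that the return map is monotonically semiconjugate to a minimal interval exchange transformation, possibly with flips?
\end{question}

Our method gives no information about recurrence inside the stationary set, since boxes are constructed only at non-stationary points. In particular it leaves open the classification of self-avoiding minimal Bebutov shifts on the sphere, which is the second problem posed in \cite[\S2.5]{BM}.

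\end{document}
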